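# The Nonlinear Equations That Optimal Weight Function Methods Solve in One Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask on which functions a given optimal multipoint method is exact, that is, returns the root in one iteration. We treat $n$-step methods that begin with a Newton step, use analytic weights in ratios of function values, and have optimal order at each step. For generic prescribed Taylor coefficients up to degree $n$ at the root, exactly one analytic function is solved exactly. On any function with such generic coefficients, the method is Hermite interpolation by these model functions, and its order is determined by the order of contact with the model. Every integer order from $2^n$ upwards occurs. The genericity condition is removed for all two-step methods of this class and for the eighth order family of Thangkhenpau and Panday with analytic weight. The model is proved transcendental for every member of their fourth order family, for every fourth order polynomial weight, and for every member of King's family except Ostrowski's method.**

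***Index Terms*—Iterative method, Optimal order, Weight function, Superconvergence, Hermite interpolation, Transcendence.**

## I. Introduction

A simple root $\alpha$ of a nonlinear equation $\Gamma(s)=0$ is usually found by iteration. Kung and Traub [1] constructed methods without memory of order $2^n$ that use $n+1$ evaluations. Colbrook [2] recently proved their conjecture that no higher order can hold for all analytic functions. Many optimal methods have been designed by inserting weight functions into Newton-like steps [3].

Thangkhenpau and Panday [4] obtained the fourth order family

$$y=s-\frac{\Gamma(s)}{\Gamma'(s)},\qquad z=s-\frac{\Gamma(s)}{\Gamma'(s)}H(t),\qquad t=\frac{\Gamma(y)}{\Gamma(s)},\tag{1}$$

with the weight

$$H_\gamma(t)=\frac13\left[\frac{1-3t}{1-4t}+\frac{2-\gamma t^3}{1-t}\right],\tag{2}$$

and extended it to order eight. For the test function $\sin^2s+s$, their tables report the orders 5 and 9. How high can the order of a fixed method become on an individual function, and which functions does it solve exactly?

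Some answers are classical for methods designed by interpolation. Newton's method is exact on lines, and its order rises with the contact between $\Gamma$ and its tangent at the root, a fact exploited by Gerlach [5]. Ostrowski's method comes from Möbius interpolation [6], and the Kung–Traub methods come from inverse polynomial interpolation [1]. Osculating curves for several one-point methods are given in [7]. For sequence transformations, the analogous set of exactly solved problems is called the kernel [8].

A weight such as (2), however, is found by cancelling Taylor coefficients, and no curve enters its construction. We show that there is nevertheless a family of curves behind every method of the class defined below. We know of no earlier general result of this kind, or of transcendence results for such curves.

Section II constructs the model functions and derives the error equations. Section III proves transcendence. Section IV compares the predicted constants with the tables of [4], and Section V concludes.

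## II. Construction of Model Functions and Convergence Analysis

All functions are holomorphic near a simple root. For $n\ge2$, consider the method $s\mapsto x_n$ given by

$$x_0=s,\qquad x_{k+1}=x_k-\frac{\Gamma(x_k)}{\Gamma'(s)}W_k(t_1,\dots,t_k),\qquad t_j=\frac{\Gamma(x_j)}{\Gamma(x_{j-1})}.\tag{3}$$

Here $W_0=1$, and each $W_k$ is holomorphic near the origin with $W_k(0)=1$. If $\Gamma(x_k)=0$, all later points equal $x_k$.

We call (3) *optimal* if $x_k-\alpha=O((s-\alpha)^{2^k})$ for every $\Gamma$ and every $k\le n$. We call it *exact* on $\Gamma$ if $x_n=\alpha$ for all $s$ near $\alpha$.

The method commutes with translations and is unchanged when $\Gamma$ is multiplied by a nonzero constant. We may therefore take $\Gamma$ to be *normalised*:

$$\Gamma(s)=s+c_2s^2+c_3s^3+\cdots=s\,g(s).$$

Then (3) becomes

$$r_{k+1}=1-\frac{g(x_k)}{\Gamma'(s)}W_k(t_1,\dots,t_k),\qquad x_{k+1}=r_{k+1}x_k,\qquad t_{k+1}=r_{k+1}\frac{g(x_{k+1})}{g(x_k)}.\tag{4}$$

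### A. Two Lemmas

Let $\mathcal S$ be the Banach algebra of power series with norm $\|\sum a_is^i\|=\sum|a_i|$. Let $\mathcal S_1$ be the space of series $g$ with $(sg)'\in\mathcal S$, normed by $\|(sg)'\|$.

A rule assigning a germ $Q[\Gamma]$ to each normalised $\Gamma$ is *admissible* if:

- the coefficient of $s^m$ in $Q[\Gamma]$ is a polynomial in $c_2,c_3,\dots$, homogeneous of weight $m$ when $c_j$ has weight $j-1$;
- near $g=1$, the map $g\mapsto Q[\Gamma]$ is holomorphic from $\mathcal S_1$ to $\mathcal S$.

The composition $g\circ x=\sum g_ix^i$ is holomorphic in $(g,x)\in\mathcal S^2$ for $\|x\|<1$. Also $g\circ x_0=g$, and $r_k,x_k,t_k$ vanish at $g=1$ for $k\ge1$. Induction in (4) therefore shows that $r_k$ and $x_k/s$ are admissible.

For an optimal method, let $A_k$ be the coefficient of $s^{2^k}$ in $x_k$. Let $B_k(c_2,\dots,c_k)$ be its value on the polynomial $s+c_2s^2+\dots+c_ks^k$. For $c=(c_2,\dots,c_n)$, $\psi\in\mathcal S_1$ and $\rho\ne0$, put

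$$p_c(s)=s+c_2s^2+\dots+c_ns^n,\qquad \Gamma_\rho(s)=p_c(s)+s^{n+1}\psi(s/\rho).$$

The first lemma uses the familiar principle that functions supplying the same data give the same output [2], [9].

*Lemma 1:* For an optimal method and $1\le k\le n$,

$$A_k=(-1)^{k+1}A_1\cdots A_{k-1}\,c_{k+1}+B_k(c_2,\dots,c_k).\tag{5}$$

Fix $c$, $\psi$ and $0<|\zeta|<1$, and apply the method to $\Gamma_\rho$ from $s=\rho\zeta$. As $\rho\to0$, we have $x_k/s^{2^k}\to A_k(c)$ for $1\le k<n$, and

$$\frac{x_n}{s^{2^n}}\to(-1)^{n+1}A_1\cdots A_{n-1}\,(\zeta\psi(\zeta))'+B_n(c).\tag{6}$$

*Proof:* Put $\Psi(\zeta)=\zeta^{n+1}\psi(\zeta)$. At nodes $\rho\zeta_0,\dots,\rho\zeta_l$ with $|\zeta_i|\le|\zeta|$, the last term of $\Gamma_\rho$ has divided difference $\rho^{n+1-l}\Psi[\zeta_0,\dots,\zeta_l]$. Hence the divided differences of $\Gamma_\rho$ of order $l\le n$ tend to $c_l$, where $c_0=0$ and $c_1=1$.

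Suppose that $x_j/s^{2^j}\to a_j$ for $1\le j<k$. Let $P$ be the Hermite interpolant of degree at most $k$ at $s,s,x_1,\dots,x_{k-1}$. By Newton's formula, its coefficients tend to $0,1,c_2,\dots,c_k$. So $P$ has a simple root $\beta\to0$, and $P[0,\beta]\to1$. The remainder formula at $0$ gives

$$\beta\,P[0,\beta]=(-1)^{k+1}s^2x_1\cdots x_{k-1}\,\Gamma_\rho[0,s,s,x_1,\dots,x_{k-1}].$$

In particular, $\beta=O(s^{2^k})$.

The functions $P$ and $\Gamma_\rho$ produce the same $x_k$. For normalised polynomials of degree at most $k$, optimality and (4) make $x_k/s^{2^k}$ jointly holomorphic in the coefficients and in $s$ near $0$. Applying this to $P(\beta+\cdot)/P'(\beta)$ gives $(x_k-\beta)/(s-\beta)^{2^k}\to B_k$. Thus

$$\frac{x_k}{s^{2^k}}=(-1)^{k+1}a_1\cdots a_{k-1}\,\Gamma_\rho[0,s,s,x_1,\dots,x_{k-1}]+B_k+o(1).$$

For $k<n$, the divided difference tends to $c_{k+1}$. For $k=n$, it tends to $\Psi[0,\dots,0,\zeta,\zeta]$ with $n$ zeros, which equals $(\zeta\psi)'$.

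The same argument with a fixed $\Gamma$ and $s\to0$ proves (5). Hence $a_k=A_k(c)$ for $k<n$, and (6) follows. ■

*Lemma 2:* Let $Q$ be admissible. Suppose that there are an integer $\nu\ge0$ and polynomials $\Pi,B$ such that

$$\lim_{\rho\to0}(\rho\zeta)^{-\nu}Q[\Gamma_\rho](\rho\zeta)=\Pi(c)(\zeta\psi)'+B(c)\tag{7}$$

for all $\psi\in\mathcal S_1$, all $0<|\zeta|<1$ and a dense set of $c\in\mathbb C^{n-1}$.

Whenever $\Pi(c)\ne0$, there is exactly one holomorphic germ $M_c=p_c+O(s^{n+1})$ with $Q[M_c]=0$. It is locally jointly holomorphic in $s$ and $c$. If $\Gamma=M_c+\kappa s^j+O(s^{j+1})$ with $j>n$, then

$$Q[\Gamma]=(j-n)\,\kappa\,\Pi(c)\,s^{\nu+j-n-1}+O(s^{\nu+j-n}).\tag{8}$$

*Proof:* The rescaled function $\rho^{-1}\Gamma_\rho(\rho\zeta)$ has

$$g(\zeta)=1+\sum_{j=2}^nc_j(\rho\zeta)^{j-1}+(\rho\zeta)^n\psi(\zeta).$$

By admissibility, $\Phi(\rho,c,\psi)(\zeta)=Q[\Gamma_\rho](\rho\zeta)$ therefore defines a holomorphic $\mathcal S$-valued map near $\{0\}\times\mathbb C^{n-1}\times\mathcal S_1$. Its Taylor coefficients in $\rho$ are continuous in $c$. So (7) gives, for every $c$,

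$$\Phi=(\rho\zeta)^\nu\big(\Pi(c)(\zeta\psi)'+B(c)\big)+O(\rho^{\nu+1}).\tag{9}$$

Let $q_m$ be the coefficient of $s^m$ in $Q$, and write $\psi=\sum\psi_l\zeta^l$. The coefficient of $\zeta^m$ in $\Phi$ is

$$\rho^mq_m(c,\psi_0,\psi_1/\rho,\psi_2/\rho^2,\dots).$$

By (9), $q_m=0$ for $m<\nu$. Now give $c$ degree zero and $\psi_l$ degree $l$. By (9), each monomial of $q_{\nu+i}$ has degree at most $i$. Those of degree $i$ sum to $(i+1)\Pi\psi_i$, with $B$ added when $i=0$. Hence

$$q_{\nu+i}=(i+1)\Pi(c)\,c_{n+1+i}+(\text{a polynomial in }c_2,\dots,c_{n+i}).$$

This triangular form gives a unique formal solution $M_c$, and it gives (8).

For convergence, note that $(\rho\zeta)^{-\nu}\Phi$ is holomorphic with values in $\mathcal S$. At $\rho=0$ it equals $\Pi(c)(\zeta\psi)'+B(c)$, which vanishes for the constant $\psi=-B(c)/\Pi(c)$. Its derivative in $\psi$ there is $\Pi(c)$ times an isometry of $\mathcal S_1$ onto $\mathcal S$.

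The holomorphic implicit function theorem in Banach spaces now gives a solution $\psi(\rho,c')$ for $(\rho,c')$ near $(0,c)$. Fix a small $\rho\neq0$. The resulting $\Gamma_\rho$ is holomorphic in $(s,c')$ and satisfies $Q[\Gamma_\rho]=0$. By formal uniqueness it is $M_{c'}$. ■

### B. Optimal Methods of Arbitrary Order

By (5), each $A_k$ is a nonzero polynomial in $c_2,\dots,c_{k+1}$. Thus

$$U=\{c\in\mathbb C^{n-1}:A_1\cdots A_{n-1}\ne0\}$$

is open and dense. Membership in $U$ means that no intermediate step exceeds its usual order.

*Theorem 1:* Let (3) be optimal and let $c\in U$.

(i) There is exactly one holomorphic germ $M_c=p_c+O(s^{n+1})$ on which the method is exact. It depends holomorphically on $c$.

(ii) If $\Gamma=M_c+\kappa s^j+O(s^{j+1})$ with $j>n$, then

$$x_n=(-1)^{n+1}(j-n)\,\kappa\,A_1\cdots A_{n-1}\,s^{2^n+j-n-1}+O(s^{2^n+j-n}).$$

In particular, each integer at least $2^n$ is the exact order on some polynomial.

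(iii) Let $\Gamma=p_c+O(s^{n+1})$. For small $s$, there is exactly one $(a,\beta,c')$ near $(1,0,c)$ such that $aM_{c'}(\cdot-\beta)$ interpolates $\Gamma$, in the Hermite sense, at $s,s,x_1,\dots,x_{n-1}$. The method returns the root of this interpolant: $x_n=\beta$.

*Proof:* For (i) and (ii), use (6) to apply Lemma 2 with $Q=x_n/s$, $\nu=2^n-1$ and $\Pi=(-1)^{n+1}A_1\cdots A_{n-1}$.

For (iii), put $R=aM_{c'}(\cdot-\beta)$. The interpolation conditions at nodes $\xi_0,\dots,\xi_n$ are

$$(R-\Gamma)[\xi_0,\dots,\xi_l]=0,\qquad 0\le l\le n.$$

They are holomorphic in the nodes and the parameters. When all nodes are $0$, they are satisfied by $(1,0,c)$. The Jacobian there with respect to $(\beta,a,c_2',\dots,c_n')$ is triangular with diagonal $(-1,1,\dots,1)$. The implicit function theorem gives local existence and uniqueness.

At the stated nodes, $R$ supplies the same data as $\Gamma$, so it produces the same $x_n$. By joint holomorphy, the method is exact on $M_{c'}$ in a disc independent of $c'$ near $c$. Hence $x_n=\beta$. ■

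We call the functions $M_c$ the *models* of the method. By uniqueness, they are real when the weights and $c$ are real.

### C. The Fourth Order Methods

For $n=2$, the method is (1) with $H=1+tW_1$. It is optimal exactly when $H(t)=1+t+2t^2+O(t^3)$ [3].

*Theorem 2:* Let $H=1+t+2t^2+O(t^3)$ be holomorphic near $0$.

(i) There is a unique germ $F=s+s^2+O(s^3)$ on which (1) is exact. The normalised functions on which (1) is exact are precisely $F_{c_2}(s)=F(c_2s)/c_2$ for $c_2\ne0$, and $F_0(s)=s$.

(ii) For any other normalised $\Gamma$, let $\kappa_1s^{j_1}$ and $\kappa_2s^{j_2}$ be the leading terms of $\Gamma-s$ and $\Gamma-F_{c_2}$. Then

$$z\sim-(j_1-1)(j_2-2)\,\kappa_1\kappa_2\,s^{j_1+j_2-1}.\tag{10}$$

(iii) Theorem 1(iii) holds for every normalised $\Gamma$, with the models $F_{c_2}$.

(iv) The map $H\mapsto F$ is a bijection onto the holomorphic germs $s+s^2+O(s^3)$.

*Proof:* By homogeneity, $B_2$ is a multiple of $c_2^3$. For $c_2\ne0$, Lemma 1 shows that $Q=r_2=x_2/x_1$ satisfies (7) with $\nu=2$, $\Pi=-1$ and $B=B_2/c_2$. Lemma 2 therefore gives a unique solution $F_{c_2}$ of $r_2=0$ for every $c_2$. Uniqueness and scaling give its stated form.

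We have $z=sr_1r_2$, and $r_1=1-g/\Gamma'$ vanishes identically only for $\Gamma=s$. For $\Gamma\ne F_{c_2}$,

$$r_1\sim(j_1-1)\kappa_1s^{j_1-1},\qquad r_2\sim-(j_2-2)\kappa_2s^{j_2-1}.\tag{11}$$

This proves (i) and (ii). The proof of Theorem 1(iii) applies unchanged.

Exactness on $F$ means

$$H\!\left(\frac{F(N(s))}{F(s)}\right)=\frac{sF'(s)}{F(s)},\qquad N(s)=s-\frac{F(s)}{F'(s)}.\tag{12}$$

For any $F=s+s^2+c_3s^3+\cdots$, the argument of $H$ is $t=s+(2c_3-3)s^2+\cdots$, which is locally invertible. The right side is $1+s+(2c_3-1)s^2+\cdots=1+t+2t^2+O(t^3)$. So (12) determines exactly one optimal $H$, which proves (iv). ■

**Remark:** Ostrowski's weight $(1-t)/(1-2t)$ has the model $s/(1-s)$. The Kung–Traub weight $1+t/(1-t)^2$ has the model $(1-\sqrt{1-4s})/2$. These are the two classical interpolants mentioned in Section I.

### D. The Eighth Order Family

The eighth order family of [4] follows (1) and (2) by

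$$x_3=z-\frac{\Gamma(z)}{\Delta}\,\eta(\delta,\phi),\qquad \Delta=\Gamma[z,y]+(z-y)\Gamma[z,s,s],\tag{13}$$

where $\delta=\Gamma(y)/\Gamma(s)$ and $\phi=\Gamma(z)/\Gamma(s)$. We take $\eta$ holomorphic near the origin, with

$$\eta=1,\qquad \eta_\delta=\eta_{\delta\delta}=0,\qquad \eta_\phi=2,\qquad \eta_{\delta\delta\delta}=12-4\gamma\qquad\text{at }(0,0).$$

By [4, Theorem 2], these conditions give order eight. The method has the form (3), because $\delta=t_1$, $\phi=t_1t_2$ and

$$\frac{\Delta}{\Gamma'(s)}=\frac{1-t_2}{W_1}+\frac{H-1}{H}\left(\frac{1-t_1t_2}{H}-1\right).$$

*Theorem 3:* The models of (13) extend to a holomorphic family $G_{c_2,c_3}=s+c_2s^2+c_3s^3+O(s^4)$, defined for all $(c_2,c_3)\in\mathbb C^2$. With this family, Theorem 1(iii) holds for every normalised $\Gamma$.

The method is exact on a normalised $\Gamma$ if and only if $\Gamma=F_{c_2}$ or $\Gamma=G_{c_2,c_3}$. Otherwise, let $\kappa_3s^{j_3}$ be the leading term of $\Gamma-G_{c_2,c_3}$. With the notation of Theorem 2,

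$$x_3\sim-(j_1-1)^2(j_2-2)(j_3-3)\,\kappa_1^2\kappa_2\kappa_3\;s^{2j_1+j_2+j_3-3}.\tag{14}$$

*Proof:* We first show that $r_1$ divides $r_3=1-g(z)\eta/\Delta$. With $g_1(s)=(g(s)-1)/s$,

$$g(y)=1+r_1sg_1(y),\quad g(z)=1+r_1r_2sg_1(z),\quad \delta=r_1\frac{g(y)}{g(s)},\quad \phi=r_1r_2\frac{g(z)}{g(s)},$$

and

$$\Delta=\frac{g(y)-r_2g(z)}{1-r_2}+r_1\frac{1-r_2}{1-r_1r_2}\left(\frac{g(s)-r_1r_2g(z)}{1-r_1r_2}-\Gamma'(s)\right).$$

So each of $g(z)-1$, $\eta-1$ and $\Delta-1$ is $r_1$ times an admissible expression. Hence $r_3=r_1Q$ with $Q$ admissible.

On $U$ we have $Q=sx_3/(x_1x_2)$. Lemma 1 gives (7) with $\nu=3$, $\Pi=1$ and $B=B_3/(A_1A_2)$. This $B$ is a polynomial, since it is the coefficient of $s^3$ in $Q[p_c]$.

Lemma 2 now gives a unique solution $G_{c_2,c_3}$ of $Q=0$ for every $(c_2,c_3)$. For other functions it gives $Q\sim(j_3-3)\kappa_3s^{j_3-1}$. The classification and (14) follow from $x_3=sr_1^2r_2Q$ and (11). The proof of Theorem 1(iii) again applies unchanged. ■

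**Particular Case:** The methods tested in [4], called PFM4 and PFM8, use $\gamma=3$ and $\eta=1+14\delta^4+2\phi(1+\delta)$. Here

$$H_3(t)=1+t+2t^2+5t^3+21t^4+\cdots.$$

For $\Gamma=s+s^2$ we have $1-4t=(1+2s)^{-2}$, so

$$\frac{s\Gamma'(s)}{\Gamma(s)}=\frac{2}{1+\sqrt{1-4t}}=1+t+2t^2+5t^3+14t^4+\cdots.$$

Thus $z\sim-7s^5$, and (10) shows that the model of PFM4 is

$$F(s)=s+s^2-\tfrac72s^4+O(s^5).\tag{15}$$

PFM8 has error constant $-c_2^2c_3c_4$ by [4, (39)]. By (14) and continuity, the coefficient of $s^4$ in its models $G_{c_2,c_3}$ is zero.

## III. Transcendence of the Fourth Order Models

The two classical models above are conics. For many other rational weights, the model lies on no algebraic curve.

*Theorem 4:* Let $H=1+t+2t^2+O(t^3)$ be rational. Suppose that either

(a) $H(\infty)=\infty$, and $H$ has at most one pole in $|t|<1$, counted with multiplicity; or

(b) $H=H_0=\dfrac{1-4t+t^2}{(1-t)(1-4t)}$.

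Then the model $F$ is transcendental over $\mathbb C(s)$.

*Proof:* Suppose that $w=F(s)$ is algebraic. Put $s^*=N(s)$, $w^*=F(s^*)$ and $t=w^*/w$. By (12),

$$K:=\frac{ds/s}{dw/w}=\frac1{H(t)},\qquad s^*=(1-K)s=s-w\frac{ds}{dw},\qquad w^*=tw.\tag{16}$$

Let $X$ and $Y$ be the compact Riemann surfaces of the fields $L=\mathbb C(s,w)$ and $L(t)$. Inclusion and composition with $N$ are two embeddings of $L$ in $L(t)$. They give surjective maps $\pi_0,\pi_1:Y\to X$, of degrees $d_0,d_1$.

We regard a point $e\in Y$ as an *arrow* from $\pi_0(e)$ to $\pi_1(e)$. The germs at $s=0$ define a point $O\in X$ and an arrow $o$ from $O$ to itself. Since $N(s)\sim s^2$, the map $\pi_1$ has local degree two at $o$.

Let $(a,b)$ and $(a^*,b^*)$ be the orders of $(s,w)$ and $(s^*,w^*)$ at an arrow. They are positive integer multiples of the orders of $(s,w)$ at its source and its target, respectively. If $(a,b)\ne(0,0)$, comparison of residues gives $K=a/b$ at the arrow. By (16), the pair changes only in the following cases, where $m$ is a positive integer.

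| Type | Condition | Change of orders |
|---|---|---|
| 1 | $t=0$ | $(a,a)\to(a+m,a+m)$ |
| 2 | $H(t)=1$, $t\ne0$ | $(a,a)\to(a+m,a)$ |
| 3 | $H(t)=0$ | $(a,0)\to(a-m,0)$ |
| 4a | $t=\infty$, case (a) | $(0,b)\to(0,b-m)$ |
| 4b | $t=\infty$, case (b) | $(4b,b)\to(4b,b-m)$ |

Let $\ell:\mathbb Z^2\to[0,\infty)$ satisfy $\ell(ja,jb)=j\ell(a,b)$ for all integers $j\ge1$. Summing over the fibres of the two maps gives

$$(d_1-d_0)\sum_{P\in X}\ell(\operatorname{ord}_Ps,\operatorname{ord}_Pw)=\sum_{e\in Y}\big[\ell(a^*,b^*)-\ell(a,b)\big].\tag{17}$$

Steps 1–4 treat case (a).

*Step 1: zeros and poles.* Take $\ell=b$ when $a,b>0$, and $\ell=0$ otherwise. No arrow decreases $\ell$, and $o$ increases it. Hence $d_1>d_0$.

Next take $\ell=0$ on $\{a>0,\,b>0\}\cup\{a=0,\,b<0\}$, and $\ell=|b|$ elsewhere. By the table, no arrow increases this $\ell$. So (17) forces it to vanish at every point of $X$. Therefore:

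- each zero of $w$ is a zero of $s$;
- at a pole of either $s$ or $w$, the other function is finite and nonzero.

*Step 2: $d_0=1$.* At a pole $P$ of $w$, define $\sigma,C>0$ by $|s-s(P)|\sim C|w|^{-\sigma}$. Choose $P$ with the least $\sigma$ and, subject to that, the greatest $C$.

On any arrow from $P$ we have $K=0$, so the value of $t$ is a pole of $H$. In particular $t\neq0$, and the target is a pole of $w$. By (16),

$$s^*-s(P)\sim(1+\sigma)(s-s(P)).$$

If $t=\infty$, the target has smaller $\sigma$, which is impossible. Otherwise it has the same $\sigma$ and the constant $(1+\sigma)|t|^\sigma C$. Maximality forces $|t|<1$.

Thus $H$ has a pole $\tau$ in the unit disc, which by (a) is unique and simple, and $t=\tau$ on every arrow from $P$. Near each of these arrows, $t$ is obtained from $K$ by the same local inverse of $1/H$. So $t$ is constant on each fibre of $\pi_0$ near $P$. Since $t$ generates $L(t)$ over $L$, it separates the points of a generic fibre. Hence $d_0=1$.

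*Step 3: $d_1=2$.* Identify $Y$ with $X$. Then $T=\pi_1$ is a ramified self-map of degree $D=d_1\ge2$, so $X$ is the sphere by the Riemann–Hurwitz formula.

Let $Z$ be the set of poles of $s$. Arrows from $Z$ have type 3. Hence $T(Z)\subset Z$, and $T$ is critical at a pole of $s$ of highest order.

Put $\omega=\deg w$. The form $dw/w$ has at most $2\omega-2$ zeros, counted with multiplicity. Counting the poles of $s\circ T=s-ds/(dw/w)$, with and without multiplicity, gives

$$(D-1)\deg s\le|Z|+2\omega-2,\qquad |T^{-1}(Z)|\le|Z|+2\omega-2.\tag{18}$$

The total ramification of $T$ is $2D-2$, and one unit of it lies at $O\notin T^{-1}(Z)$. So $|T^{-1}(Z)|\ge D|Z|-(2D-3)$, and

$$(D-1)(|Z|-2)\le2\omega-3.\tag{19}$$

Suppose that $D\ge3$. Then (19) gives $|Z|\le\omega$, and (18) gives $\deg s<3\omega/2$. By Step 1, the zeros and poles of $s$ and $w$ form a set $\Sigma$ with

$$|\Sigma|\le|Z|+\deg s+\omega<4\omega.$$

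The forms $ds/s$ and $dw/w$ have only simple poles, all in $\Sigma$. Hence $\deg K\le|\Sigma|-2<4\omega$.

On the other hand, $w\circ T=tw$ gives $\deg t\ge(D-1)\omega\ge2\omega$. Also $\deg H\ge2$, because $H$ has a pole at infinity and is not affine. Thus $\deg K=\deg H\cdot\deg t\ge4\omega$, a contradiction.

*Step 4: the quadratic case.* Now $T^{-1}(O)=\{O\}$. Choose a coordinate $v$ with $O=\infty$ and $T(v)=v^2+\theta$. The critical point $0$ lies in $Z$, so its orbit is finite. This gives a monic integer equation for $\theta$. Hence $\theta$ and all finite periodic points are algebraic integers. A finite cycle of length $p$ therefore has a multiplier $\Lambda$ such that $\Lambda/2^p$ is an algebraic integer.

By Step 1 and the table, $T$ maps zeros of $w$ to zeros of $w$. If $w$ had a zero other than $O$, there would be a cycle of such zeros, say of length $p$. It avoids $O$ and $Z$, so it contains no critical point. Types 1 and 2 would strictly increase $a$ around the cycle, so neither occurs. Thus the pair $(a,b)$ is constant on the cycle, with $a,b>0$ and $a/b\ne1$.

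By (16), $\Lambda^a=(1-a/b)^p$. It follows that

$$\left(\frac{1-a/b}{2^a}\right)^p$$

is an algebraic integer. But it is a nonzero rational number of modulus less than one, which is impossible.

So $O$ is the only zero of $w$, and $\omega=1$. Now (19) and (18) give $|Z|=1$ and $\deg s=1$. Hence $F$ is the Möbius function $s/(1-s)$. By Theorem 2(iv), $H=(1-t)/(1-2t)$, contrary to $H(\infty)=\infty$. This settles (a).

*Step 5: case (b).* Here $d_0\le\deg H=2$. Suppose that $d_0=2$. Then every solution $t$ of $H(t)=1/K(P)$ occurs on an arrow from $P$. This holds for generic $P$, and hence for all $P$ by compactness.

We have $H(1/3)=1$, and $1-K\sim s$ at $O$. So the arrow from $O$ with $t=1/3$ ends at a point where $\operatorname{ord}s=2\operatorname{ord}w>0$. Among all such points, choose one that maximises $|s/w^2|$. There $K=2$, and $t=(\sqrt{17}-3)/4$ solves $H(t)=1/2$. The corresponding arrow ends at another such point and multiplies $|s/w^2|$ by $t^{-2}>1$. This contradiction shows that $d_0=1<d_1$.

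Take $\ell=|a|$ when $a<0$ and $b\ne0$, and $\ell=0$ otherwise. No arrow increases $\ell$. By (17), $w$ is finite and nonzero at every pole of $s$. Choose a pole $P$ of $s$ that minimises the positive rational number

$$\sigma=\frac{\operatorname{ord}_P(w-w(P))}{|\operatorname{ord}_Ps|}.$$

Near $P$, we have $H(t)=1/K\sim-\sigma\,(w/w(P)-1)$. So $\tau=t(P)$ is a zero of $H$, that is, $\tau=2\pm\sqrt3$. The number $\tau H'(\tau)=(4\tau-2)/(11\tau-3)$ is irrational, and so differs from $\sigma$. Therefore

$$\frac{w^*}{\tau w(P)}-1\sim\left(1-\frac{\sigma}{\tau H'(\tau)}\right)\left(\frac{w}{w(P)}-1\right)$$

with a nonzero factor. But $s^*$ has a pole of higher order than $s$. The arrow from $P$ thus ends at a pole of $s$ with smaller $\sigma$, a contradiction. ■

**Particular Cases:** For $\gamma\ne0$, the weight (2) grows like $\gamma t^2/3$, and its only pole in $|t|<1$ is the simple pole $1/4$. Together with (b), this proves that the model of (1) and (2) is transcendental for every $\gamma\in\mathbb C$.

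Condition (a) also holds for every optimal polynomial weight, and for King's weights [10]

$$H(t)=1+t\,\frac{1+bt}{1+(b-2)t},\qquad b\ne0.$$

So Ostrowski's method, $b=0$, is the only member of King's family with an algebraic model.

## IV. Numerical Results

Consider the test function $\Gamma(s)=\sin^2s+s=s+s^2-\frac13s^4+O(s^6)$ of [4]. The Particular Case in Section II-D gives

$$(j_1,\kappa_1)=(2,1),\qquad (j_2,\kappa_2)=\left(4,\tfrac{19}{6}\right),\qquad (j_3,\kappa_3)=\left(4,-\tfrac13\right).$$

By (10) and (14), the errors of PFM4 and PFM8 are asymptotic to $-\frac{19}{3}s^5$ and $\frac{19}{9}s^9$.

Table I checks these constants against the entries published in Tables II and III of [4]. Since $\Gamma'(0)=1$, the observed constant is the final residual divided by the last step length raised to the predicted order.

**TABLE I.** Predicted and observed error constants for $\sin^2s+s$.

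| Method | Order | Last step length | Final residual | Observed | Predicted |
|---|---|---|---|---|---|
| PFM4 | 5 | $3.4278\times10^{-79}$ | $2.9974\times10^{-392}$ | 6.3338 | $19/3\approx6.3333$ |
| PFM8 | 9 | $2.8764\times10^{-54}$ | $2.8452\times10^{-482}$ | 2.1109 | $19/9\approx2.1111$ |

Both differences are within the rounding of the published five-digit entries.

## V. Concluding Remarks

Every optimal method of the form (3) determines a family of analytic functions that it solves in one iteration. For generic leading Taylor coefficients, the method interpolates by this family, and each further order of contact with the model adds one to its order. For the two-step methods and the eighth order family of [4], with analytic weights, Theorems 2 and 3 give the leading error term on every analytic function with a simple root and list all cases of exactness.

Theorem 4 does not cover every rational weight. We leave open whether the weights of Ostrowski and of Kung and Traub are the only rational fourth order weights with algebraic models.

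## References

[1] H. T. Kung and J. F. Traub, "Optimal order of one-point and multipoint iteration," *Journal of the ACM*, vol. 21, no. 4, pp. 643–651, 1974.

[2] M. J. Colbrook, "Adversarial Wronskians: A proof of the Kung–Traub conjecture," arXiv:2610.40660, 2026.

[3] M. S. Petković, B. Neta, L. D. Petković and J. Džunić, *Multipoint Methods for Solving Nonlinear Equations*, Academic Press, 2013.

[4] G. Thangkhenpau and S. Panday, "Efficient families of multipoint iterative methods for solving nonlinear equations," *Engineering Letters*, vol. 31, 2023.

[5] J. Gerlach, "Accelerated convergence in Newton's method," *SIAM Review*, vol. 36, no. 2, pp. 272–276, 1994.

[6] A. M. Ostrowski, *Solution of Equations and Systems of Equations*, Academic Press, 1966.

[7] S. Amat, S. Busquier and J. M. Gutiérrez, "Geometric constructions of iterative functions to solve nonlinear equations," *Journal of Computational and Applied Mathematics*, vol. 157, pp. 197–205, 2003.

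[8] C. Brezinski and M. Redivo Zaglia, *Extrapolation Methods: Theory and Practice*, North-Holland, 1991.

[9] H. Woźniakowski, "Maximal order of multipoint iterations using n evaluations," in *Analytic Computational Complexity*, Academic Press, 1976.

[10] R. F. King, "A family of fourth order methods for nonlinear equations," *SIAM Journal on Numerical Analysis*, vol. 10, pp. 876–879, 1973.
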